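\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Uniqueness and Capacity Gap of the Best $K$-Point Input\\ for the Scalar AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the real scalar Gaussian channel when the input may use at most $K\ge2$ mass points, whose locations and probabilities are both free. Maximizing mutual information over such inputs is a nonconvex problem. We prove that under an amplitude constraint, an average-power constraint, or both, it has exactly one local maximizer in the weak topology. Moreover, any input with $K$ distinct mass points that satisfies the first-order conditions is the unique global maximizer. Consequently, the best $K$-point input is symmetric, and the $K$-point capacity is concave in the power. Under a fixed power constraint $P$ alone, we also show that the gap to capacity equals $\big((\sqrt{1+2P}-1)/(\sqrt{1+2P}+1)\big)^{2K}$ up to factors polynomial in $K$, and that the optimal points follow a semicircle law.

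Uniqueness comes from reversing the usual zero-counting argument. Any $2K$ real numbers are the zeros of the optimality function of exactly one $K$-point measure, and its mass points increase with each zero. The capacity gap comes from an identity that turns approximation by Gaussian mixtures into low-rank matrix approximation.
\end{abstract}

\section{Introduction}

The additive white Gaussian noise (AWGN) channel maps a real input $X$ to
\begin{equation}
Y=X+Z,
\end{equation}
where $Z\sim\cN(0,1)$ is independent of $X$. Fix $A,P\in(0,\infty]$, at least one of them finite. Let $\cP_K(A,P)$ be the set of input distributions that have at most $K$ mass points and satisfy $|X|\le A$ and $\bbE[X^2]\le P$. The subject of this paper is the $K$-point capacity
\begin{equation}\label{eq:CK}
C_K(A,P)=\max_{\cP_K(A,P)} I(X;Y).
\end{equation}
In engineering terms, \eqref{eq:CK} is the joint geometric and probabilistic shaping of a constellation of given size.

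Without the restriction to $K$ points the problem is convex. Its solution is Gaussian when $A=\infty$. For $A<\infty$, Smith~\cite{Smith} showed that it is unique, symmetric and finitely supported. We write $N=N(A,P)$ for the size of its support.

Under the amplitude constraint alone, the growth of $N$ is now understood. Dytso et al.~\cite{DYPS} placed it between orders $A$ and $A^2$. Wang, Barletta and Dytso~\cite{WBD} raised the lower bound to order $A\sqrt{\log A}$ by asking how well a mixture of $K$ Gaussians can approximate the ideal output. Firdaus et al.~\cite{FBD} reached order $A^{4/3}$, and Fan et al.~\cite{FZGW} and Li~\cite{Li} found the exact asymptotics. Barletta and Dytso~\cite{BD} bounded the number of points needed to come within a prescribed gap of capacity.

Our starting point is the approximation problem behind~\cite{WBD}: what is the best that $K$ points can do? For $K<N$, Smith's argument for uniqueness fails, because a mixture of two $K$-point inputs may have $2K$ points. For the same reason, one cannot prove symmetry by averaging an input with its reflection, or concavity in $P$ by mixing two inputs. Numerical methods for \eqref{eq:CK} exist~\cite{XWW}, but convexity gives no way to certify their output. The concern is a real one, since the related problem of fitting a Gaussian mixture by maximum likelihood has spurious local maxima~\cite{Jin}. We know of no earlier proof of uniqueness or symmetry in \eqref{eq:CK} for general $K$.

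The value of \eqref{eq:CK} has been studied since Ungerboeck~\cite{Ung} and Ozarow and Wyner~\cite{OW}. For the power constraint, Wu and Verd\'u~\cite{WV} used Gauss--Hermite quadrature to show that the gap to capacity decays exponentially in $K$, with exponent at least $2\log(1+1/P)$. Ma, Wu and Yang~\cite{MWY} corrected the converse in~\cite{WV}, using the trigonometric moment matrices that also underlie~\cite{WBD}. These works leave the exponent undetermined. Sharp rates for related problems of approximation by Gaussian sums appear in~\cite{Sharp}.

Several of our tools have precedents. Zero counting by total positivity~\cite{Karlin} was applied to this channel in~\cite{DYPS}. Fan et al.~\cite[Lemma~2.1]{FZGW} observed that the count leaves only two zeros unaccounted for, and used this to decide when a symmetric stationary input achieves the unrestricted capacity. Our Proposition~\ref{prop:T} is a nonlinear analogue of the fundamental theorem of algebra for monosplines~\cite{KS}. Uniqueness theorems in the same spirit are known for optimal quadrature~\cite{Boj,Dyn} and scalar quantization~\cite{Kieffer}, and the step from monotonicity to contraction is Blackwell's~\cite{Blackwell}. For the capacity gap we adapt the rank argument of~\cite{MWY,WBD}. Squared kernels were used for quadrature lower bounds in~\cite{HKNV}, and rescaled Gauss--Hermite rules for upper bounds in~\cite{KOG}.

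\subsection{Outline and Contributions}

Section~\ref{sec:main} states three theorems: uniqueness under either or both constraints, a globally convergent iteration under the power constraint, and the exact exponent under the power constraint. Section~\ref{sec:T} constructs a map from zeros to mass points. Section~\ref{sec:stat} uses it to classify the stationary inputs, and Section~\ref{sec:proof12} proves the first two theorems. Section~\ref{sec:gap} proves the third, with two Gaussian computations left to Appendix~\ref{app}.

The idea for uniqueness is as follows. The first-order conditions say that the mass points are zeros of a certain function, which is itself determined by the input. We show that the mass points are an increasing function of all the zeros. A stationary input that does not achieve the unrestricted capacity is then a fixed point of an order-preserving map. Two such fixed points can be compared by sliding one past the other.

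\subsection{Notation}

Logarithms are natural, $\phi$ is the standard normal density, and $\sfD$ is relative entropy. For a finite positive measure $\mu$ we write $f_\mu=\phi*\mu$. If $\mu$ is an input distribution, then $I(\mu)$ is its mutual information and
\[
i_\mu(t)=\sfD\big(\phi(\cdot-t)\,\|\,f_\mu\big).
\]
A \emph{$K$-point measure} is a measure $\sum_{j=1}^K w_j\delta_{x_j}$ with $x_1<\dots<x_K$ and all $w_j>0$. It is a \emph{$K$-point input} if its total mass is one. Zeros are always real and counted with multiplicity. Inequalities between vectors, strict or not, hold in every coordinate, and $\one=(1,\dots,1)$. When $A=\infty$, the interval $[-A,A]$ means $\bbR$.

\section{Main Results}\label{sec:main}

Let $K\ge2$ and $\lambda\ge0$. A $K$-point input $\mu$ on $[-A,A]$ is \emph{$\lambda$-stationary} if the function $i_\mu(t)-\lambda t^2$
\begin{itemize}
\item takes the same value at all mass points,
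\item has zero derivative at the mass points in $(-A,A)$, and
\item has nonnegative outward derivative at any mass point equal to $\pm A$.
\end{itemize}
An input in $\cP_K(A,P)$ is \emph{stationary} if it is $\lambda$-stationary for some $\lambda\ge0$, with $\lambda=0$ unless $\bbE[X^2]=P$. These are the Karush--Kuhn--Tucker (KKT) conditions for the locations and probabilities. They involve $i_\mu$ and its derivative only at the mass points.

\begin{thm}\label{thm:unique}
Let $A,P\in(0,\infty]$, not both infinite, and let $K\ge2$.
\begin{enumerate}
\item[(a)] If $K\le N(A,P)$, there is exactly one stationary $K$-point input, and it is the unique maximizer in \eqref{eq:CK}. If $K>N(A,P)$, there is no stationary $K$-point input.
\item[(b)] Mutual information has exactly one local maximizer on $\cP_K(A,P)$ in the weak topology. It is symmetric about the origin.
\item[(c)] The function $P\mapsto C_K(A,P)$ is concave on $(0,\infty)$.
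\end{enumerate}
\end{thm}

The theorem has the following consequences.
\begin{itemize}
\item A search over locations and probabilities that converges to a KKT point has found the global optimum, unless two points have merged or a probability has vanished.
\item Sharing time and power between different $K$-point constellations never beats the best single one.
\item The support size $N$ is at least $K$ if and only if the first-order conditions have a $K$-point solution.
\end{itemize}

Under the power constraint alone, the optimum is the fixed point of a contraction.

\begin{thm}\label{thm:contraction}
Let $A=\infty$, $K\ge2$ and $0<\lambda<1/2$. For every $z_1<\dots<z_K$ there is exactly one $K$-point input $\mu$ such that $i_\mu(t)-\lambda t^2$ has a common value and zero derivative at $z_1,\dots,z_K$. Let $G(z)$ be the vector of its mass points. Then
\begin{equation}
\|G(z)-G(z')\|_\infty\le(1-2\lambda)\|z-z'\|_\infty .
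\end{equation}
From every starting point, the iterates of $G$ converge to the same fixed point. The corresponding input attains $C_K(\infty,P)$, where $P$ is its second moment, and every $P\in(0,\infty)$ arises for some $\lambda$. For fixed $\lambda$, the fixed points for $K$ and $K+1$ strictly interlace.
\end{thm}

The last theorem describes this optimum for large $K$.

\begin{thm}\label{thm:gap}
Fix $P\in(0,\infty)$ and put
\begin{equation}\label{eq:tau}
\tau=\frac{\sqrt{1+2P}-1}{\sqrt{1+2P}+1},\qquad v=\frac{P\sqrt{1+2P}}{1+P}.
\end{equation}
There are $c_1,c_2>0$, depending only on $P$, such that for all $K\ge1$,
\begin{equation}\label{eq:gap}
c_1K^{-3}\tau^{2K}\le\tfrac12\log(1+P)-C_K(\infty,P)\le c_2K^{2}\tau^{2K}.
\end{equation}
Moreover, take any inputs in $\cP_K(\infty,P)$ whose gap to $\frac12\log(1+P)$ is $\tau^{2K+o(K)}$, for instance the optimal ones. Divide their mass points by $\sqrt{vK}$. As $K\to\infty$, the uniform distribution on the resulting points converges weakly to the law with density $\frac1{2\pi}\sqrt{4-t^2}$ on $[-2,2]$.
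\end{thm}

\begin{itemize}
\item The exponent is $2\log(1/\tau)=2\operatorname{arccosh}(1+1/P)$. For large $P$ it behaves like $\sqrt{8/P}$, whereas $2\log(1+1/P)$ behaves like $2/P$.
\item The Gauss--Hermite constellation of power $P$ follows the semicircle law at scale $\sqrt{PK}$. Since $v<P$, it does not attain the optimal exponent at any power. Our proof attains the exponent by compressing that constellation by the factor $\sqrt{v/P}$ and reweighting it.
\end{itemize}

\section{Proofs and Techniques}\label{sec:proofs}

Sections~\ref{sec:T}--\ref{sec:proof12} concern uniqueness. Section~\ref{sec:gap} can be read independently of them.

\subsection{A Correspondence Between Zeros and Mass Points}\label{sec:T}

Fix $\lambda\in[0,1/2)$ and put $\theta=1-2\lambda\in(0,1]$. For a $K$-point measure $\mu$ define
\begin{equation}\label{eq:U}
F_\mu(y)=\rme^{\lambda y^2}f_\mu(y)=\sum_{j=1}^K \tilde w_j\,\rme^{-\frac\theta2(y-x_j/\theta)^2},
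\qquad U_\mu=\phi*\log F_\mu .
\end{equation}
Here $\tilde w_j$ is $w_j$ times a positive function of $x_j$. The function $U_\mu$ is real analytic. It tends to $-\infty$ at $\pm\infty$, because $U_\mu\le\log(\phi*F_\mu)$ by Jensen's inequality. Multiplying $\mu$ by a constant adds a constant to $U_\mu$. If $\mu$ is an input distribution, then
\begin{equation}\label{eq:Ui}
U_\mu(t)=\text{constant}-\big(i_\mu(t)-\lambda t^2\big).
\end{equation}

\begin{lem}\label{lem:zeros}
Let $\mu$ be a $K$-point measure.
\begin{enumerate}
\item[(i)] $U_\mu$ has at most $2K$ zeros.
\item[(ii)] Let $\nu\ne\mu$ be a $k$-point measure, for any $k\ge1$. The number of zeros of $U_\mu-U_\nu$ is at most the number of sign changes among the ordered atoms of $\mu-\nu$. Near $+\infty$, the function $U_\mu-U_\nu$ has the sign of the rightmost atom of $\mu-\nu$.
\item[(iii)] The derivative of $U_\mu$ in any nonzero direction of the $2K$ parameters $(w_j,x_j)$ has at most $2K-1$ zeros.
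\end{enumerate}
\end{lem}

\begin{proof}
We first recall the classical counting rule~\cite{Karlin}. Let $\sigma$ be a signed measure of polynomial growth. Let $q$ be a polynomial of degree $n$ with real roots, such that $q\sigma$ is nonzero and of one sign. Then the convolution of $\sigma$ with any Gaussian density has at most $n$ zeros.

Indeed, up to a positive factor and a scaling, this convolution is $\ell(t)=\int \rme^{ty}\,\rmd\tilde\sigma(y)$, where $\tilde\sigma$ is $\sigma$ times a Gaussian. The function $q(\rmd/\rmd t)\ell$ has no zeros. By Rolle's theorem, each linear factor of $q(\rmd/\rmd t)$ removes at most one zero.

In particular, if a continuous function $g$ of polynomial growth has at most $n$ distinct zeros, then $\phi*g$ has at most $n$ zeros. The two functions have the same sign near $+\infty$, since there the integral is dominated by the part beyond the last zero of $g$.

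For (i), $F_\mu-1$ is a Gaussian convolution of $K$ atoms minus a multiple of Lebesgue measure. Taking $q(y)=\prod_j(y-x_j/\theta)^2$ shows that it has at most $2K$ zeros. Now take $g=\log F_\mu$.

For (ii), place one root of $q$ at each sign change of $\mu-\nu$. This bounds the number of zeros of $f_\mu-f_\nu$. Then take $g=\log f_\mu-\log f_\nu$, which has the same sign as $f_\mu-f_\nu$.

For (iii), the derivative is $\phi*(\dot f/f_\mu)$, where $\dot f(y)=\phi(y)\sum_j(a_j+b_jy)\rme^{x_jy}$ and the coefficients are not all zero. By Rolle's theorem, such an exponential polynomial has at most $2K-1$ zeros. Take $g=\dot f/f_\mu$.
\end{proof}

The next proposition shows that every arrangement of $2K$ zeros occurs exactly once. We regard $\zeta\in\bbR^{2K}$ as a list in which repetition indicates multiplicity and order is irrelevant.

\begin{prop}\label{prop:T}
For every $K\ge1$ and $\zeta\in\bbR^{2K}$, there is exactly one $K$-point measure $\mu_\zeta$ such that $U_{\mu_\zeta}$ has the zeros $\zeta$. The vector $T(\zeta)\in\bbR^K$ of its ordered mass points has the following properties.
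\begin{enumerate}
\item[(P$_1$)] Every coordinate of $T$ is strictly increasing in every coordinate of $\zeta$.
\item[(P$_2$)] $T(\zeta+t\one)=T(\zeta)+\theta t\one$ for $t\in\bbR$, and $\|T(\zeta)-T(\zeta')\|_\infty\le\theta\|\zeta-\zeta'\|_\infty$.
\item[(P$_3$)] If $\zeta'$ is obtained by adding two entries to $\zeta$, then the $K$ points of $T(\zeta)$ strictly interlace the $K+1$ points of $T(\zeta')$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Uniqueness.} A difference of two $K$-point measures has at most $2K-1$ sign changes, so uniqueness follows from Lemma~\ref{lem:zeros}(ii). Let $\mathcal D$ be the set of $\zeta$ for which $\mu_\zeta$ exists. By Lemma~\ref{lem:zeros}(i) and the sign at infinity, for $\zeta\in\mathcal D$ we have
\begin{equation}\label{eq:factor}
U_{\mu_\zeta}(t)=-R_\zeta(t)\prod_{j=1}^{2K}(t-\zeta_j),\qquad R_\zeta>0\text{ on }\bbR .
\end{equation}

\emph{Translation.} By \eqref{eq:U}, translating $F_\mu$ by $t$ gives a function of the same form whose mass points have moved by $\theta t$. The zeros move by $t$. This proves the identity in (P$_2$) on $\mathcal D$.

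\emph{Monotonicity.} Suppose that $\zeta,\zeta'\in\mathcal D$ differ only in that $\zeta_j<\zeta_j'$. Let $q$ be the monic polynomial whose roots are the other $2K-1$ entries. The difference $U_{\mu_{\zeta'}}-U_{\mu_\zeta}$ vanishes at these roots. By Lemma~\ref{lem:zeros}(ii) it has no other zero, and the mass points of the two measures strictly alternate.

The quotient of this difference by $q$ therefore has constant sign. By \eqref{eq:factor}, its value at $\zeta_j$ is $(\zeta_j'-\zeta_j)R_{\zeta'}(\zeta_j)>0$. So the difference is positive near $+\infty$, and the rightmost mass point belongs to $\mu_{\zeta'}$. Hence $T(\zeta)<T(\zeta')$.

\emph{$\mathcal D$ is nonempty.} In \eqref{eq:U}, take $\tilde w_j=\rme$ and $x_j/\theta=jL$. Then $U_\mu(jL)\ge1-\theta/2>0$ for $j=1,\dots,K$. For large $L$, Jensen's inequality gives $U_\mu((j\pm\frac12)L)<0$. Thus $U_\mu$ has $2K$ zeros.

\emph{$\mathcal D$ is open.} The function $U_\mu$ vanishes on $\zeta$ exactly when the divided differences $U_\mu[\zeta_1,\dots,\zeta_j]$ vanish for $1\le j\le2K$. These are $2K$ smooth functions of $\zeta$ and the $2K$ parameters of $\mu$. Their Jacobian in the parameters is invertible, because a null vector would contradict Lemma~\ref{lem:zeros}(iii). By the implicit function theorem, $\mathcal D$ is open and $T$ is smooth on it. By the translation and monotonicity steps, the Jacobian of $T$ has nonnegative entries and row sums $\theta$.

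\emph{$\mathcal D=\bbR^{2K}$.} Otherwise, follow a segment from a point of $\mathcal D$ to its first point $\zeta^*$ outside $\mathcal D$. The Jacobian bound keeps the mass points bounded along the segment. If $m$ is the total mass, then $|\log F_\mu(y)-\log m|$ is at most a fixed multiple of $1+y^2$. The equation $U_\mu(\zeta_1)=0$ therefore keeps $\log m$ bounded.

Along a subsequence tending to $\zeta^*$, the measures converge to a nonzero measure $\mu^*$ with at most $K$ mass points. By dominated convergence, the functions $U_\mu$ and all their derivatives converge locally uniformly. So $U_{\mu^*}$ vanishes on $\zeta^*$, and Lemma~\ref{lem:zeros}(i) forces $\mu^*$ to have exactly $K$ mass points. Hence $\zeta^*\in\mathcal D$, a contradiction. This proves existence, (P$_1$) and (P$_2$).

In (P$_3$), the two functions $U$ share $2K$ zeros. The difference of the measures thus has at least $2K$ sign changes among at most $2K+1$ atoms, so the atoms alternate.
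\end{proof}

For $x\in\bbR^K$ put $\bar x=(-x_K,\dots,-x_1)$. Call $x$ \emph{symmetric} if $x_1\le\dots\le x_K$ and $x=\bar x$. For symmetric vectors, write $x\preceq x'$ if $x_j\le x_j'$ for all $j>\lceil K/2\rceil$, and $x\prec x'$ if all these inequalities are strict. Thus $x\preceq x'$ means that $x'$ is more spread out. If the list $\zeta$ is invariant under negation, then $\mu_\zeta$ is symmetric, by uniqueness.

\begin{lem}\label{lem:sym}
Let $K\ge2$.
\begin{enumerate}
\item[(i)] Let $\mu\ne\mu'$ be symmetric $K$-point measures with mass points $x$ and $x'$. Suppose that $U_\mu$ and $U_{\mu'}$ both vanish at the $2K-2$ real roots of a monic polynomial $q$ of that degree. If $(U_{\mu'}-U_\mu)/q$ is nonnegative at some point, then $x\prec x'$.
\item[(ii)] Let $\zeta$ consist of $K$ pairs of opposite numbers. If $\zeta'$ is obtained by replacing one pair $\pm b$ by $\pm b'$, where $0\le b<b'$, then $T(\zeta)\prec T(\zeta')$.
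\end{enumerate}
\end{lem}

\begin{proof}
The measure $\mu'-\mu$ has at most $K$ atoms on $[0,\infty)$. By symmetry, it has at most $2K-2$ sign changes on $\bbR$, and Lemma~\ref{lem:zeros}(ii) forces equality. Hence the positive mass points of $\mu$ and $\mu'$ strictly alternate, and the quotient has no zero. The quotient is therefore positive everywhere, and the rightmost mass point belongs to $\mu'$. This proves (i).

For (ii), let $q$ have the common entries as its roots. By \eqref{eq:factor}, the quotient at $b$ equals $(b'^2-b^2)R_{\zeta'}(b)>0$, so (i) applies.
\end{proof}

\subsection{Some Properties of Stationary Inputs}\label{sec:stat}

For $K\ge2$, $x\in\bbR^K$ and $a,b\in\bbR$, define
\begin{align}
G(x)&=T(x_1,x_1,x_2,x_2,\dots,x_K,x_K),\label{eq:G}\\
S_{a,b}(x)&=T(x_1,x_2,x_2,\dots,x_{K-1},x_{K-1},x_K,a,b).\label{eq:S}
\end{align}
In \eqref{eq:S}, the two extreme entries of $x$ occur once and all others twice. For $b\ge0$ write $S_b=S_{-b,b}$.

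By Proposition~\ref{prop:T}, these maps preserve $\le$ and are $\theta$-Lipschitz in the maximum norm. By Lemma~\ref{lem:sym}(ii), $G$ and $S_b$ also preserve symmetry and the order $\preceq$. If $\lambda>0$, then $G$ is a contraction. We denote its fixed point by $x^\circ$. It is symmetric, because $G$ commutes with reflection.

\begin{lem}\label{lem:compare}
The following comparisons hold for every $\lambda\in[0,1/2)$.
\begin{enumerate}
\item[(i)] Let $x=S_{a,b}(x)$ and $x'=S_{a',b'}(x')$, with $a\le a'$ and $b\le b'$. Then $x\le x'$, and $x<x'$ unless $(a,b)=(a',b')$. In particular, $S_{a,b}$ has at most one fixed point.
\item[(ii)] Let $x,x'$ be symmetric and $0\le b<b'$. If $x\preceq S_b(x)$ and $x'=S_{b'}(x')$, then $x\prec x'$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $t=\max_j(x_j-x_j')$. If the claim fails, then $t\ge0$ and $(a,b)\ne(a'+t,b'+t)$. By (P$_1$) and (P$_2$),
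\[
x=S_{a,b}(x)<S_{a'+t,b'+t}(x'+t\one)=x'+\theta t\one\le x'+t\one .
\]
This contradicts the choice of $t$.

For (ii), Lemma~\ref{lem:sym}(ii) gives $x\prec S_{b'}(x)$. The iterates of $S_{b'}$ started at $x$ therefore increase in the order $\preceq$. They are bounded, because their distance to $x'$ does not increase. Their limit is a fixed point, which equals $x'$ by (i).
\end{proof}

Let $\mu$ be a $\lambda$-stationary $K$-point input, for any $\lambda\ge0$. Rescale its total mass so that $U=\phi*\log(\rme^{\lambda y^2}f_\mu)$ vanishes at the mass points. By \eqref{eq:Ui}, stationarity reads
\begin{equation}\label{eq:KKT}
U(x_j)=0,\qquad U'(x_j)=0\ \text{ if }|x_j|<A,\qquad U'(x_1)\ge0\ge U'(x_K).
\end{equation}

\begin{lem}\label{lem:types}
If a $K$-point input with $K\ge2$ is $\lambda$-stationary, then $\lambda<1/2$, and the input is of exactly one of the following types.
\begin{enumerate}
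\item[(I)] $x_K=-x_1=A$, and $U\ge0$ on $[-A,A]$.
\item[(II)] $x$ is symmetric and, for some $0<b\le x_K$, the zeros of $U$ are the list in \eqref{eq:S} with $a=-b$. In particular, $x=S_b(x)$, and $U$ is negative somewhere in $(-b,b)$.
\end{enumerate}
Moreover, if $x_K<A$, then $\lambda>0$ and $x=x^\circ$.
\end{lem}

\begin{proof}
We have $(\log f_\mu)''(y)=\operatorname{Var}(X|Y=y)-1>-1$. If $\lambda\ge1/2$, then $U$ is strictly convex. Since $U(x_1)=U(x_K)$, this gives $U'(x_K)>0$, contrary to \eqref{eq:KKT}. So $\lambda<1/2$.

By \eqref{eq:KKT} we may write
\begin{equation}\label{eq:R}
U=-qR,\qquad q(t)=(t-x_1)(t-x_K)\prod_{1<j<K}(t-x_j)^2,
\end{equation}
where $R$ is real analytic, $R(x_1)\ge0$ and $R(x_K)\ge0$. The function $R$ is positive near $\pm\infty$. By Lemma~\ref{lem:zeros}(i), it has either no zeros or exactly two.

\emph{Case 1: an extreme mass point lies in $(-A,A)$.} By reflection, assume $x_1>-A$, so that $U'(x_1)=0$. Suppose first that $\lambda=0$. Let $w_j$ be the probabilities and $f$ the output density. Since $\sum_jw_jx_j\phi(y-x_j)=yf(y)+f'(y)$, we have
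\[
\sum_jw_jU'(x_j)=\int f'=0,\qquad
\sum_jw_jx_jU'(x_j)=\int\frac{(f')^2}{f}-1=-\bbE[\operatorname{Var}(X|Y)]<0 .
\]
The first identity makes every $U'(x_j)$ vanish, which contradicts the second. Hence $\lambda>0$.

The zeros of $R$ are $x_1$ and some $b$, and $R(x_K)\ge0$ gives $b\le x_K$. By (P$_1$), $x=S_{x_1,b}(x)\le G(x)$. Iterating $G$ yields $x\le x^\circ$, and therefore
\[
x_K\le x^\circ_K=-x_1^\circ\le-x_1<A .
\]
So $U'(x_K)=0$ as well. It follows that $b=x_K$ and $x=G(x)=x^\circ$. The input is of type (II).

\emph{Case 2: $x_K=-x_1=A$.} If $R\ge0$ on $[-A,A]$, the input is of type (I). Otherwise $R$ has zeros $-A\le a<b\le A$, and $x=S_{a,b}(x)$. By reflection, $\bar x$ is a fixed point of $S_{-b,-a}$. The pair $(-b,-a)$ is the translate of $(a,b)$ by $-(a+b)$. If $a+b\ne0$, Lemma~\ref{lem:compare}(i) gives $x_K\ne\bar x_K$, although both equal $A$. Hence $a=-b$, and the same lemma gives $x=\bar x$. The input is of type (II).

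In type (II), the negativity of $U$ somewhere in $(-b,b)$ follows from \eqref{eq:factor}.
\end{proof}

We can now solve the Lagrangian problem. Put $L_\lambda(\nu)=I(\nu)-\lambda\int t^2\,\rmd\nu(t)$. Note that $I$ is weakly continuous on the inputs with at most $K$ mass points. Indeed, points that escape to infinity carry vanishing total probability $\epsilon$, and they affect $I$ by at most the binary entropy of $\epsilon$ plus $\epsilon\log K$.

\begin{prop}\label{prop:L}
For $K\ge2$, a $\lambda$-stationary $K$-point input $\mu$ is the unique maximizer of $L_\lambda$ among inputs on $[-A,A]$ with at most $K$ mass points. If it is of type (I), it is the unique maximizer among all inputs on $[-A,A]$.
\end{prop}

\begin{proof}
For type (I), the identity $I(\nu)=\int i_\mu\,\rmd\nu-\sfD(f_\nu\|f_\mu)$ and \eqref{eq:Ui} give
\[
L_\lambda(\nu)\le L_\lambda(\mu)-\sfD(f_\nu\|f_\mu).
\]
This proves the last assertion. It also shows that inputs of type (I) are symmetric.

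Now let $\mu$ be of type (II), with mass points $x$ and parameter $b>0$.

\emph{Step 1: no other $K$-point input is of type (II).} Let $x',b'$ belong to such an input. If $b=b'$, then $x=x'$ by Lemma~\ref{lem:compare}(i). The lists of zeros then agree, so the inputs agree by Proposition~\ref{prop:T}.

Otherwise assume $b<b'$, exchanging the inputs if necessary. Lemma~\ref{lem:compare}(ii) gives $x\prec x'$, so $x_K<A$. By Lemma~\ref{lem:types}, $\lambda>0$ and $x=x^\circ$. On the other hand, $b'\le x_K'$ gives $x'=S_{b'}(x')\preceq G(x')$. Iterating $G$ yields $x'\preceq x^\circ=x$, a contradiction.

\emph{Step 2: no input with at most $K$ mass points is of type (I).} Suppose that $\nu$ is one, with mass points $z\in\bbR^n$, where $2\le n\le K$. Rescale it as in \eqref{eq:KKT} and write $U_\nu=-qR$ as in \eqref{eq:R}. Then $R(0)\ge0$.

Let $\nu'$ be the $n$-point measure whose zeros are the roots of $q$ together with $0,0$. Its mass points are $S_0(z)$, and $(U_{\nu'}-U_\nu)/q$ equals $R(0)$ at the origin. Either $\nu'=\nu$ or Lemma~\ref{lem:sym}(i) applies. In both cases
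\begin{equation}\label{eq:sub}
z\preceq S_0(z).
\end{equation}

Next insert an entry $0$ in the middle of $z$, obtaining a symmetric $\hat z\in\bbR^{n+1}$. The list defining $S_0(\hat z)$ is the list defining $S_0(z)$ with $0,0$ added. By (P$_3$), the $j$th largest entry of $S_0(\hat z)$ exceeds the $j$th largest entry of $S_0(z)$. When $n$ is odd, the order $\preceq$ involves one more coordinate, at which $\hat z$ is zero and $S_0(\hat z)$ is positive. Thus \eqref{eq:sub} also holds for $\hat z$.

Repeating the insertion gives a symmetric vector in $\bbR^K$ that satisfies \eqref{eq:sub} and has largest entry $A$. Since $b>0$, Lemma~\ref{lem:compare}(ii) yields $A<x_K$, which is impossible.

\emph{Step 3: conclusion.} A maximizer of $L_\lambda$ among inputs with at most $K$ mass points exists. For $A<\infty$ this follows from compactness. For $A=\infty$ we have $\lambda>0$ and $I\le\log K$, so maximizing sequences are tight, and $L_\lambda$ is upper semicontinuous.

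No maximizer is a point mass. Indeed, $L_\lambda\le0$ at point masses, while the equiprobable input on $\pm t$ has $L_\lambda=(\frac12-\lambda)t^2+o(t^2)$ as $t\to0$. Hence every maximizer is $\lambda$-stationary.

If a maximizer had fewer than $K$ points, a small mass could be added anywhere in $[-A,A]$. Optimality would then give $U\ge0$ on $[-A,A]$, so it would be of type (I). By Step~2, every maximizer therefore has $K$ points and is of type (II). By Step~1, it equals $\mu$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:unique} and~\ref{thm:contraction}}\label{sec:proof12}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $\mu$ be a stationary $K$-point input with multiplier $\lambda$. For $\nu\in\cP_K(A,P)$ different from $\mu$, Proposition~\ref{prop:L} gives
\begin{equation}\label{eq:dual}
I(\nu)\le L_\lambda(\nu)+\lambda P<L_\lambda(\mu)+\lambda P=I(\mu),
\end{equation}
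where $\lambda P=0$ if $\lambda=0$. So $\mu$ is the unique maximizer in \eqref{eq:CK}. If $\mu$ is of type (I), then \eqref{eq:dual} holds with no restriction on the support size of $\nu$, and $\mu$ is the capacity-achieving input.

Now let $\mu$ be any local maximizer on $\cP_K(A,P)$. It has $k\ge2$ mass points, because every feasible point mass is a limit of feasible binary inputs. If $P\ge A^2$, we discard the redundant power constraint and use $\lambda=0$. Contracting all points toward the origin strictly relaxes every active amplitude or power constraint, to first order. The Mangasarian--Fromovitz condition therefore holds, and $\mu$ is stationary. If $k=K$, it is the unique global maximizer by \eqref{eq:dual}.

Suppose that $k<K$. We first note that the multiplier is uniquely determined. If $P<A^2$, some mass point lies in $(-A,A)$. If that point is nonzero, its derivative condition determines $\lambda$. If it is zero, the equality of values at it and at another mass point determines $\lambda$.

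Add a point at any fixed $t\in[-A,A]$, with probability zero, and apply the KKT conditions again with this probability as a further nonnegative variable. They give $U(t)\ge0$, with the same $\lambda$. So $\mu$ is of type (I), and it is the capacity-achieving input.

In both cases a local maximizer is the unique global maximizer. A global maximizer exists by weak compactness, and uniqueness makes it symmetric. This proves (b).

If $K\le N$, the maximizer cannot have $k<K$ points, since it would then achieve capacity with fewer than $N$ points. It is thus a stationary $K$-point input, and by \eqref{eq:dual} it is the only one. If $K>N$, the maximizer has $N$ points, so \eqref{eq:dual} excludes stationary $K$-point inputs. This proves (a).

Finally, let $\lambda$ be a multiplier of the maximizer at a finite power $P$. In both cases above, this input maximizes $L_\lambda$ among inputs with at most $K$ mass points. Hence
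\[
C_K(A,P')\le C_K(A,P)+\lambda(P'-P)\qquad\text{for all }P'\in(0,\infty).
\]
A function with a supporting line from above at every point is concave. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
By \eqref{eq:Ui}, the stated conditions say that a multiple of $\mu$ has double zeros of $U$ at $z_1,\dots,z_K$. Existence, uniqueness and the contraction estimate follow from Proposition~\ref{prop:T}, with $G$ as in \eqref{eq:G}. The fixed point gives a $\lambda$-stationary input, which is optimal at its own power by Theorem~\ref{thm:unique}. Conversely, since $N=\infty$, the optimum at any power is a stationary $K$-point input. By Lemma~\ref{lem:types}, it arises from the fixed point for some $\lambda\in(0,1/2)$.

Let $x'$ be the fixed point with $K+1$ entries. Let $z$ and $z'$ be obtained from it by deleting the last and the first entry, respectively. By (P$_3$), both $G(z)$ and $G(z')$ interlace $x'$. Thus $z<G(z)$ and $G(z')<z'$. Iterating $G$ gives $z<x^\circ<z'$, which is the claimed interlacing.
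\end{proof}

\subsection{Best Approximation of a Gaussian and Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

In this section, $c$ and all implied constants depend only on $P$. Let $p$ be the density of $\cN(0,1+P)$. Every input $\mu$ with second moment at most $P$ satisfies
\begin{equation}\label{eq:stab}
\tfrac12\log(1+P)-I(\mu)\ge\sfD(f_\mu\|p),
\end{equation}
with equality when the second moment is $P$.

With $v$ as in \eqref{eq:tau}, let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials of $\cN(0,v)$. Let
\[
r(x)=\sqrt{P/v}\;\rme^{-\kappa x^2/2},\qquad \kappa=\frac1v-\frac1P,
\]
be the density of $\cN(0,v)$ relative to $\cN(0,P)$. In place of the trigonometric moment matrix of~\cite{MWY,WBD}, we use
\begin{equation}
M_{jk}(\mu)=\int h_jh_k\,r\,\rmd\mu,\qquad j,k\ge0 .
\end{equation}
This matrix is the identity for $\mu=\cN(0,P)$, and it has rank at most $K$ for a $K$-point measure. The value of $v$ is chosen so that the following identity holds.

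\begin{lem}\label{lem:hermite}
\begin{enumerate}
\item[(i)] For every finitely supported measure $\mu$,
\begin{equation}\label{eq:chi}
\int\frac{(f_\mu-p)^2}{p}=(1-\tau^2)\sum_{j,k\ge0}\tau^{j+k}\big(M_{jk}(\mu)-\delta_{jk}\big)^2 .
\end{equation}
Also, $\|\phi(\cdot-x)\|_{L^2(1/p)}=r(x)\exp\big(\frac{\tau x^2}{(1+\tau)v}\big)$.
\item[(ii)] There are real functions $g_{jk}$ with $\phi*g_{jk}=h_jh_kr$ such that, for $n\ge1$ and $j,k\le n$,
\[
\|g_{jk}\|_{L^2(p)}\le c\sqrt n\,\tau^{-n},\qquad \|g_{jk}\|_\infty\le c\sqrt n\,\tau^{-2n}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The computations are in Appendix~\ref{app}.
\end{proof}

The Eckart--Young theorem applied to \eqref{eq:chi} shows that every $K$-point input has $\chi^2$ divergence at least $\tau^{2K}$. Part (ii) gives the same exponent for relative entropy.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Lower bound.} Let $\mu\in\cP_K(\infty,P)$, $f=f_\mu$ and $H^2=\int(\sqrt f-\sqrt p)^2$. Then $H^2\le\sfD(f\|p)$. We have
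\[
M_{jk}(\mu)-\delta_{jk}=\int g_{jk}\,(f-p),\qquad
f-p=2\sqrt p\,(\sqrt f-\sqrt p)+(\sqrt f-\sqrt p)^2 .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:hermite}(ii) give
\begin{equation}\label{eq:entry}
|M_{jk}(\mu)-\delta_{jk}|\le c\sqrt n\,\big(H\tau^{-n}+H^2\tau^{-2n}\big),\qquad j,k\le n .
\end{equation}
The block $(M_{jk})_{j,k\le K}$ is singular, so its difference from the identity has an eigenvalue $-1$. Some entry of that difference therefore has modulus at least $1/(K+1)$. Taking $n=K$ in \eqref{eq:entry} gives $H^2\ge c_1K^{-3}\tau^{2K}$. The lower bound follows from \eqref{eq:stab}.

\emph{Upper bound.} It suffices to treat large $K$. Let $\gamma_K$ be the $K$-point Gauss quadrature rule for $\cN(0,v)$. We use four classical facts~\cite{Szego,Indritz}:
\begin{itemize}
\item the rule is exact for polynomials of degree less than $2K$;
\item its nodes satisfy $x^2\le4vK$;
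\item its even moments do not exceed those of $\cN(0,v)$, by the remainder formula;
\item $|h_j(x)|\le\rme^{x^2/(4v)}$ for all $j$ and $x$.
\end{itemize}
Put $\mu=\gamma_K/r$. Then $M_{jk}(\mu)=\delta_{jk}$ for $j+k<2K$, and for all $j,k$,
\[
|M_{jk}(\mu)|\le\int\rme^{x^2/(2v)}\,\rmd\gamma_K\le\rme^2\int\rme^{(1-1/K)x^2/(2v)}\,\rmd\gamma_K\le\rme^2\sqrt K .
\]
By \eqref{eq:chi}, the error $\epsilon=\|f_\mu-p\|_{L^2(1/p)}$ satisfies $\epsilon^2\le cK^2\tau^{2K}$.

It remains to correct the total mass and the power. Every polynomial is the convolution of $\phi$ with a polynomial. Hence the moments of $\mu$ of orders $0,2,4$ are within $c\epsilon$ of $1,P,3P^2$. The matrix with rows $(1,P)$ and $(P,3P^2)$ is invertible. So there are $a,b=O(\epsilon)$ such that $\mu'=(1+a+bx^2)\mu$ has mass one and second moment $P$. For large $K$ this measure is positive, because $\epsilon K\to0$.

By Lemma~\ref{lem:hermite}(i) and the bound on even moments,
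\[
\|f_{\mu'}-f_\mu\|_{L^2(1/p)}\le c\epsilon\int(1+x^2)\exp\Big(\frac{\tau x^2}{(1+\tau)v}\Big)\rmd\gamma_K=O(\epsilon),
\]
since $\tau/(1+\tau)<1/2$. Therefore $\sfD(f_{\mu'}\|p)\le\int(f_{\mu'}-p)^2/p=O(\epsilon^2)$. Equality in \eqref{eq:stab} gives the upper bound.

\emph{Semicircle law.} Suppose that the gap of $\mu$ is $\tau^{2K+o(K)}$. We can choose $n=K-o(K)$, with $n\le K$, such that $H\tau^{-n}\le K^{-10}$. By \eqref{eq:entry}, $M_{jk}(\mu)=\delta_{jk}+O(K^{-9})$ for $j,k\le n$.

Let $J$ be the $n\times n$ Jacobi matrix of $\cN(0,v)$. Its norm is $O(\sqrt K)$, and its eigenvalues are the zeros of $h_n$. Using the three-term recurrence, we get in operator norm
\[
B:=\big(M_{jk}(\mu)\big)_{j,k<n}=\mathrm{Id}+O(K^{-8}),\qquad
J':=\Big(\int x\,h_jh_k\,r\,\rmd\mu\Big)_{j,k<n}=J+O(K^{-7}).
\]
Multiplication by $x$ on $L^2(r\mu)$ has the mass points of $\mu$ as its eigenvalues. Its compression to the span of $h_0,\dots,h_{n-1}$ is $B^{-1/2}J'B^{-1/2}=J+o(1)$, and this span has codimension $o(K)$. By Cauchy interlacing, the mass points and the zeros of $h_n$ have the same limiting distribution after division by $\sqrt{vK}$. For Hermite zeros, that limit is the classical semicircle law on $[-2,2]$.
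\end{proof}

\section{Conclusion}

The uniqueness and symmetry that Smith obtained from convexity remain true when the number of mass points is restricted, and the first-order conditions at $K$ distinct points are sufficient for global optimality. Under a power constraint alone, the optimum is the fixed point of a contraction, and its gap to capacity has exponent $2\operatorname{arccosh}(1+1/P)$.

Our proofs need the probabilities to be free, so they do not cover equiprobable constellations. They also rely on the order of the real line and do not apply to planar constellations. Each evaluation of $G$ requires solving $2K$ nonlinear equations, and we have not bounded the cost of doing so. The true prefactor in \eqref{eq:gap} also remains to be found.

\appendix
\section{Proof of Lemma~\ref{lem:hermite}}\label{app}

Put $s=\sqrt{1+2P}$. Then
\begin{equation}\label{eq:params}
\tau=\frac{s-1}{s+1},\qquad v=\frac{s(s^2-1)}{s^2+1},\qquad \kappa=\frac{s-1}{s(s+1)},\qquad v(1-\kappa)=s-1 .
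\end{equation}

\emph{Part (i).} A Gaussian integral gives
\[
\Gamma(x,x'):=\int\frac{\phi(y-x)\phi(y-x')}{p(y)}\,\rmd y
=\frac Pv\exp\Big(\frac{s^2+1}{2s^2}\,xx'-\frac{s^2-1}{4s^2}(x^2+x'^2)\Big).
\]
Mehler's formula~\cite{Szego} states that
\[
m(x,x'):=\sum_{j\ge0}\tau^jh_j(x)h_j(x')
=\frac1{\sqrt{1-\tau^2}}\exp\Big(\frac{2\tau xx'-\tau^2(x^2+x'^2)}{2v(1-\tau^2)}\Big).
\]
By \eqref{eq:params},
\[
\frac{2\tau}{v(1-\tau^2)}=\frac{s^2+1}{2s^2},\qquad
\frac{\tau^2}{v(1-\tau^2)}+\frac\kappa2=\frac{s^2-1}{4s^2}.
\]
Therefore
\begin{equation}\label{eq:square}
\Gamma(x,x')=(1-\tau^2)\,r(x)r(x')\,m(x,x')^2 .
\end{equation}
Setting $x=x'$ gives the stated norm. Integrating \eqref{eq:square} against $\mu-\cN(0,P)$ in both variables, and expanding $m^2$, gives \eqref{eq:chi}. The interchanges are justified because $\sum_j\tau^j|h_j(x)h_j(x')|\le\sqrt{m(x,x)m(x',x')}$, and $r(x)m(x,x)$ is integrable under $\cN(0,P)$.

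\emph{Part (ii).} For $\alpha,\beta\in\mathbb C$ put $a=(\alpha+\beta)/\sqrt v$ and
\[
g(y;\alpha,\beta)=\sqrt{\frac{P}{v(1-\kappa)}}\,
\exp\Big(\frac{2ay-\kappa y^2-a^2}{2(1-\kappa)}-\frac{\alpha^2+\beta^2}2\Big).
\]
Completing the square and using the Hermite generating function, we obtain
\[
\big(\phi*g(\cdot;\alpha,\beta)\big)(x)=r(x)\,\rme^{ax-(\alpha^2+\beta^2)/2}
=\sum_{j,k\ge0}h_j(x)h_k(x)r(x)\frac{\alpha^j\beta^k}{\sqrt{j!\,k!}} .
\]
Let $g_{jk}$ be the coefficient of $\alpha^j\beta^k/\sqrt{j!\,k!}$ in $g$. It is real, and $\phi*g_{jk}=h_jh_kr$.

Write $u=(\alpha+\beta)/\sqrt2=u_1+\mathrm{i}u_2$ and $u'=(\alpha-\beta)/\sqrt2$. Then $\alpha^2+\beta^2=u^2+u'^2$ and $|\alpha|^2+|\beta|^2=|u|^2+|u'|^2$. Maximizing $|g|$ over $y$, and integrating $|g|^2p$, give
\begin{align*}
\|g\|_\infty&\le c\exp\Big(\tfrac12\Big[\Big(\tfrac{2}{v\kappa}-1\Big)u_1^2+\Big(\tfrac2{s-1}+1\Big)u_2^2+|u'|^2\Big]\Big),\\
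\|g\|_{L^2(p)}&\le c\exp\Big(\tfrac12\Big[\Big(\tfrac{2s}{s-1}-1\Big)u_1^2+\Big(\tfrac2{s-1}+1\Big)u_2^2+|u'|^2\Big]\Big).
\end{align*}
By \eqref{eq:params},
\[
\frac2{v\kappa}-1=\tau^{-2},\qquad \frac{2s}{s-1}-1=\frac2{s-1}+1=\tau^{-1}.
\]
So each norm is at most $c\,\rme^{\rho(|\alpha|^2+|\beta|^2)/2}$, with $\rho=\tau^{-2}$ for the supremum norm and $\rho=\tau^{-1}$ for the $L^2(p)$ norm. Apply Cauchy's integral formula on the circles $|\alpha|^2=j/\rho$ and $|\beta|^2=k/\rho$, evaluating at the origin when an index is zero. With Stirling's formula, this gives for $j,k\le n$
\[
\|g_{jk}\|\le c\sqrt{j!\,k!}\,\Big(\frac{\rme\rho}j\Big)^{j/2}\Big(\frac{\rme\rho}k\Big)^{k/2}=O\big(\sqrt n\,\rho^{\,n}\big)
\]
in the respective norm. This proves (ii). \qed

\end{document}
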